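\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\df}{\operatorname{def}}

\title{The Rate--Leakage Tradeoff of Multi-Message\\ Private Information Delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private information delivery (PID), $N$ servers that each store $M$ of $K$ messages send one message to a user and conceal its index. Sun showed that the rate is at most $M/K$. We determine how far this rate can be improved when $P\le K/2$ long messages are delivered as an unordered batch, and $\eps$ nats per delivered message may leak about which messages were chosen. Let $M$ be fixed and let $\eps\to0$ with $\ln(1/\eps)=o(P)$. We prove that for every $N$ the capacity is at most
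\[
(1+o(1))\,\frac{M\ln\frac{K}{K-P}}{\ln(1/\eps)},
\]
and that this rate is achievable if $N/K\to\infty$, or if $M=1$ and $N\ge K$. For $P=K/2$ the expression is $(1+o(1))M/\log_2(1/\eps)$, whatever the size of the dataset. If $M$ divides $K$ and $P$ and there are only $N=K/M$ servers, the capacity is asymptotically $M$ times smaller. If the batch is ordered and the leakage constraint also covers the order, the capacity is at most $(M/K)/(1-4\sqrt{\eps})$ for $\eps<1/16$. The converses hold for all schemes, linear or not.
\end{abstract}

\section{Introduction}
A dataset of $K$ independent, identically distributed messages is spread over $N$ servers, with $M$ messages at each. In the private information delivery (PID) problem of Sun \cite{Sun_PID}, the servers hand one message to a user, who must not find out which one it is. A typical case is a patient record sent to an outside analyst. The rate is the size of the delivered data divided by the total download. Sun proved that it is at most $M/K$, with equality when there are enough servers. The case $M=1$ had been settled in \cite{Sun_Anon}. Vaidya and Rajan \cite{Vaidya_Rajan} later obtained higher rates by coding the storage. We keep the storage uncoded, as in \cite{Sun_PID}.

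The rate $M/K$ vanishes as the dataset grows. However, an analyst usually needs a whole cohort of $P$ records, in no particular order, and the secret is who belongs to the cohort. Delivery of more than one message is among the extensions left open in \cite{Sun_PID}. Can the cost of privacy be shared within such a batch? With perfect privacy and $P\le K/2$, the rate stays below $2M/K$ (see the end of Section \ref{sec:con}). With $P=1$, leakage does not help either, since the converse of \cite{Sun_PID} needs only that the answer lengths are fixed. We show that batching and a small leakage together give an unbounded gain.

Here is a small instance, with $K=N=4$, $M=1$ and $P=2$. Server $n$ stores $W_n$. The servers split into two pairs, chosen at random subject to each pair holding one desired message. Each pair runs a dining cryptographers protocol \cite{Chaum} with its own uniform key, $z_1$ or $z_2$. To deliver $\{W_1,W_2\}$ they use one of the following rows.
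\[
\begin{array}{|c|c|c|c|c|}\hline
\text{Pairing}&\text{Server 1}&\text{Server 2}&\text{Server 3}&\text{Server 4}\\ \hline
\{1,3\},\{2,4\}&W_1+z_1&W_2+z_2&-z_1&-z_2\\ \hline
\{1,4\},\{2,3\}&W_1+z_1&W_2+z_2&-z_2&-z_1\\ \hline
\end{array}
\]
The user is told the pairing and adds the answers within each pair. The four answers are independent and uniform, so only the pairing is informative. It excludes two of the six possible batches. For long messages the rate rises from $1/4$ to $1/2$, at a total leakage of $\ln(3/2)$ nats.

To reduce the leakage, we let each server join several groups, so that a random grouping suits more batches. Our main result is that, with a suitable storage design, this is asymptotically the best that can be done. For fixed $M$, $P\le K/2$, enough servers, and a leakage of $\eps$ nats per delivered message, where $\eps\to0$ and $\ln(1/\eps)=o(P)$, the capacity is asymptotic to $M\ln\frac{K}{K-P}/\ln(1/\eps)$. We also find the asymptotic capacity without replication, and show that the gain disappears for ordered batches.

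The converse has two ingredients. First, the answers of any scheme determine a list of possible indices for each delivered message, and the download pays for the total length of the lists. Second, for an arbitrary family of short lists, a random set is unlikely to contain a system of distinct representatives. We prove an inequality to this effect that needs no assumption on how the lists overlap.

\medskip
\noindent{\it Notation: We write $[1:K]=\{1,\dots,K\}$, $A_{\mathcal I}=(A_i)_{i\in\mathcal I}$ and $X_{<j}=(X_1,\dots,X_{j-1})$. Mutual information is measured in nats. Lengths of messages and answers are measured in field symbols.}

\section{Problem Statement}\label{sec:model}
The messages $W_1,\dots,W_K$ are independent and uniform over $\mathbb F_p^L$. Server $n\in[1:N]$ stores $W_{\mathcal S_n}$, where $|\mathcal S_n|\le M$. The servers that store $W_k$ form the set $\mathcal N_k=\{n:k\in\mathcal S_n\}$. All servers know a random variable $Z$, which is independent of the messages and may be arbitrarily large.

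The \emph{demand} $\Theta$ is a $P$-element subset of $[1:K]$. It is independent of the messages and $Z$, and it is known to the servers. Server $n$ sends an answer $A_n\in\mathbb F_p^{D_n}$, which is a function of $(\Theta,W_{\mathcal S_n},Z)$. As in \cite{Sun_PID}, the storage and the lengths $D_n$ are fixed in advance. Put $A=A_{[1:N]}$. There are two requirements.
\begin{align}
&\text{[Correctness]}&&\text{The multiset $\{W_k:k\in\Theta\}$ is a fixed function of $A$, for all demands.}\\
&\text{[Leakage]}&&I(\Theta;A)\le\eps P\quad\text{for every distribution of }\Theta.\label{eq:leak}
\end{align}
The rate is
\[
R=\frac{PL}{\sum_{n=1}^N D_n}.
\]
The capacity $C_\eps$ is the limit superior, as $L\to\infty$, of the best rate over all storage designs and schemes with message length $L$. The answers must distinguish at least $p^{PL}/P!$ multisets, so $C_\eps\le1$. For $P=1$ and $\eps=0$, this is the capacity of \cite{Sun_PID}.

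In the \emph{ordered} problem, $\Theta=(\kappa_1,\dots,\kappa_P)$ is a tuple of distinct indices, the user must decode $(W_{\kappa_1},\dots,W_{\kappa_P})$, and (\ref{eq:leak}) applies to the tuple. We denote its capacity by $C_\eps^{\rm ord}$.

We assume $N\ge\lceil K/M\rceil$. In both problems, $P$ independent runs of the basic scheme of \cite{Sun_PID} then achieve the rate $1/\lceil K/M\rceil$ with no leakage.

\section{Results}
Throughout the paper,
\[
\ell=\ln\frac1\eps,\qquad \lambda=\ln\frac{K}{K-P}.
\]
Unless stated otherwise, asymptotic notation refers to an arbitrary sequence of instances with
\begin{equation}\label{eq:regime}
M\text{ fixed},\qquad P\le K/2,\qquad \eps\to0,\qquad \ell=o(P).
\end{equation}
These conditions imply $P\to\infty$ and $P/K\le\lambda\le2P/K$. The leakage $\eps$ may tend to zero arbitrarily slowly, and $K$ may be arbitrarily large compared with $P$.

\begin{theorem}\label{thm:main}
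Under (\ref{eq:regime}), for any number of servers,
\[
C_\eps\le(1+o(1))\,\frac{M\lambda}{\ell}.
\]
If $N/K\to\infty$, or if $M=1$ and $N\ge K$, then $C_\eps=(1+o(1))M\lambda/\ell$.
\end{theorem}

The proof is in Section \ref{sec:main}. Substituting $\lambda=\ln2$ and $\lambda=(1+o(1))P/K$ gives two special cases.

\begin{corollary}
Assume (\ref{eq:regime}), and either $N/K\to\infty$ or $M=1$, $N\ge K$. If $P=K/2$, then $C_\eps=(1+o(1))M/\log_2(1/\eps)$. If $P=o(K)$, then the optimal download for the whole batch is $(1+o(1))(K/M)\ln(1/\eps)$ message lengths.
\end{corollary}

In the second case, the entire batch costs as much as $\ln(1/\eps)$ single deliveries.

When $M$ divides $K$, the single-message capacity $M/K$ is already reached with $K/M$ servers \cite{Sun_PID}, so replication is of no use. For batches it is worth a factor of $M$.

\begin{theorem}\label{thm:few}
Under (\ref{eq:regime}), if $M$ divides $K$ and $P$, and $N=K/M$, then $C_\eps=(1+o(1))\lambda/\ell$.
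\end{theorem}

Both theorems carry over to statistical privacy.

\begin{corollary}\label{cor:tv}
Replace (\ref{eq:leak}) by the requirement that the distributions of $A$ under any two demands are within total variation distance $\delta$. Replace (\ref{eq:regime}) by the conditions that $M$ and $\delta_0<1$ are fixed, $P\to\infty$, $P\le K/2$, $0<\delta\le\delta_0$ and $\ln(1/\delta)=o(P)$. Then Theorems \ref{thm:main} and \ref{thm:few} hold with $\ln(P/\delta)$ in place of $\ell$.
\end{corollary}

For example, with $P=K/2$, $N/K\to\infty$ and any constant $\delta\in(0,1)$, the capacity is $(1+o(1))M/\log_2K$. Theorem \ref{thm:few} and Corollary \ref{cor:tv} are proved in Section \ref{sec:few}.

Our last result, proved in Section \ref{sec:ord}, shows that the gain requires an unordered batch.

\begin{theorem}\label{thm:ord}
For all $K,N,M,P$ and $0\le\eps<1/16$,
\[
C_\eps^{\rm ord}\le\frac{M}{K}\cdot\frac1{1-4\sqrt\eps}.
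\]
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
\subsection{Converse: $C_\eps\le(1+o(1))M\lambda/\ell$}\label{sec:con}
A \emph{list family} is a tuple $\bT=(T_1,\dots,T_P)$ of subsets of $[1:K]$. Its size is $\|\bT\|=\sum_j|T_j|$. A demand \emph{fits} $\bT$ if its elements can be ordered as $k_1,\dots,k_P$ with $k_j\in T_j$ for all $j$. The family \emph{respects} a storage design if any two indices $k,k'$ with $\mathcal N_k=\mathcal N_{k'}$ belong to the same lists.

Write $D(\mathcal N_k)=\sum_{n\in\mathcal N_k}D_n$. Lemma 1 of \cite{Sun_PID} states that $D(\mathcal N_k)\ge L$. Our first lemma charges these servers about $L$ symbols for every list that contains $k$. It uses correctness only.

\begin{lemma}\label{lem:lists}
Fix a correct scheme, a distribution of $\Theta$, and a number $0<c<L$. There is a list family $\bT(A)$, determined by the answers and respecting the storage, such that
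\begin{enumerate}
\item[(a)] every $k$ belongs to at most $(D(\mathcal N_k)+c)/(L-c)$ lists;
\item[(b)] $\Theta$ fits $\bT(A)$ with probability at least $1-(P^2+K)p^{-c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_1\le\dots\le X_P$ be the decoded values in lexicographic order. Order the demand as $\kappa_1,\dots,\kappa_P$ so that $X_j=W_{\kappa_j}$, breaking ties by index. Let $B_k=A_{[1:N]\setminus\mathcal N_k}$, and define
\[
\imath_{jk}=-\log_p\Pr(X_j\mid X_{<j},B_k)\ge0,\qquad T_j=\{k:\imath_{jk}\ge L-c\}.
\]
Here the conditional probability mass function is evaluated at the realized values, and we do not condition on $\Theta$. Thus the lists are functions of $A$. They respect the storage, because $\imath_{jk}$ depends on $k$ only through $\mathcal N_k$.

For given values $y,b$ of $X_{<j},B_k$, let $\mathcal H_{jk}(y,b)$ be the set of values of $X_j$ whose conditional probability exceeds $p^{c-L}$. We take it to be empty if $(y,b)$ has probability zero. It has fewer than $p^{L-c}$ elements.

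Let $Y_{jk}$ be the sorted tuple of the $j-1$ smallest values among $W_i$, $i\in\Theta\setminus\{k\}$. If $\kappa_j=k$, then $X_j=W_k$ and $X_{<j}=Y_{jk}$. The triple $(\Theta,Y_{jk},B_k)$ is a function of $\Theta$, $Z$ and the messages other than $W_k$, so it is independent of $W_k$. Hence
\[
\Pr[\kappa_j=k,\ k\notin T_j]\le\Pr[k\in\Theta,\ W_k\in\mathcal H_{jk}(Y_{jk},B_k)]\le p^{-c}\Pr[k\in\Theta].
\]
Summing over $j$ and $k$ shows that $\Theta$ fails to fit with probability at most $P^2p^{-c}$.

By the chain rule, $\sum_j\imath_{jk}=-\log_p\Pr(X_1,\dots,X_P\mid B_k)$. Given $B_k$, the decoded tuple is a function of $A_{\mathcal N_k}$, so it takes at most $p^{D(\mathcal N_k)}$ values. Therefore
\begin{equation}\label{eq:spec}
\sum_j\imath_{jk}\le D(\mathcal N_k)+c
\end{equation}
except with probability at most $p^{-c}$. If (\ref{eq:spec}) holds for all $k$, then (a) follows from the definition of the lists. Otherwise, replace every list by the empty set. Now (a) always holds, and (b) follows from the union bound.
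\end{proof}

\begin{lemma}\label{lem:family}
For every distribution of $\Theta$, there are a storage design that stores every message and a deterministic list family $\bT$ respecting it, such that
\[
\|\bT\|\le MP/C_\eps\qquad\text{and}\qquad\Pr[\Theta\text{ fits }\bT]\ge e^{-\eps P}.
\]
\end{lemma}

\begin{proof}
Keep $K,N,M,P,\eps$ fixed, and take schemes with $L\to\infty$ and rates tending to $C_\eps$. By passing to a subsequence we may assume that they share one storage design. Correctness forces this design to store every message. Apply Lemma \ref{lem:lists} with $c=\sqrt L$. Each server belongs to at most $M$ of the sets $\mathcal N_k$, so
\[
\|\bT(A)\|\le\frac{M\sum_nD_n+Kc}{L-c}\longrightarrow\frac{MP}{C_\eps}.
\]
Sizes are integers, so $\|\bT(A)\|\le MP/C_\eps$ for all large $L$.

Let $\varphi$ be the maximum of $\Pr[\Theta\text{ fits }\bT]$ over families of size at most $MP/C_\eps$ that respect the storage. Under the joint distribution of $(\Theta,A)$, the event that $\Theta$ fits $\bT(A)$ has a probability $\alpha_L\to1$. Under the product of the marginals, it has probability at most $\varphi$. Data processing for relative entropy gives
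\[
\eps P\ge I(\Theta;A)\ge\alpha_L\ln(1/\varphi)-H_b(\alpha_L),
\]
where $H_b$ is the binary entropy function. Let $L\to\infty$.
\end{proof}

It remains to bound the size of such a family from below. A set that misses one of the lists cannot fit. If the events of missing the individual lists were independent, a coupon collector calculation would finish the proof. The next lemma shows that overlaps cost only a polynomial factor in the exponent. Its proof uses the fact that heavily overlapping lists compete for the same representatives.

We say that a set $\mathcal U$ \emph{$h$-represents} $T_1,\dots,T_u$ if one can choose $k_j\in T_j\cap\mathcal U$ for all $j$ so that no element is chosen more than $h$ times.

\begin{lemma}\label{lem:sdr}
Let $T_1,\dots,T_u$ be sets of size at most $s$, not necessarily distinct. Let $\mathcal U$ contain each element independently with probability $r\in(0,2/3]$. For every integer $h\ge1$,
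\[
\Pr[\,\mathcal U\text{ $h$-represents }T_1,\dots,T_u]\le\exp\left(-\frac{\sum_{j}(1-r)^{|T_j|}}{432\,h^2(1+rs)^2}\right).
\]
\end{lemma}

\begin{proof}
Put $\beta=4h(1+rs)$ and $\gamma=1/(27\beta^2)$. For a family of $u$ sets of size at most $s$, let $F$ be the probability in question, and put
\[
Y=\sum_j(1-r)^{|T_j|},\qquad \Phi=\gamma\,(Y+Y^2/u),
\]
with $\Phi=0$ if $u=0$. We prove the stronger bound $F\le e^{-\Phi}$ by induction on the size of $V=\bigcup_jT_j$. The case $u=0$ is trivial. Otherwise let $x=Y/u\in(0,1]$.

Suppose first that $r|V|\le u/(4h)$, which includes the case $V=\emptyset$. Representation requires $|\mathcal U\cap V|\ge u/h$. Markov's inequality for $4^{|\mathcal U\cap V|}$ gives
\[
F\le(1+3r)^{|V|}4^{-u/h}\le e^{(3/4-\ln4)u/h}\le e^{-u/(2h)}.
\]
This suffices, since $\Phi\le2\gamma u\le u/(2h)$.

Now suppose that $r|V|>u/(4h)$. For $v\in V$ let $y_v=\sum_{j:v\in T_j}(1-r)^{|T_j|}$. Since $\sum_vy_v\le sY$, some $v\in V$ satisfies
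\[
y:=y_v\le sY/|V|\le\beta x.
\]
Reveal whether $v\in\mathcal U$. If it is, discard every set that contains $v$. The new family has $Y_1=Y-y$ and $u_1\le u-1$. If it is not, delete $v$ from every set. The new family has $Y_0=Y+yr/(1-r)$ and $u_0=u$. In either case the new family has a smaller union, and it must be $h$-represented by $\mathcal U\setminus\{v\}$ if the original family is $h$-represented by $\mathcal U$.

For $i=0,1$, the inequality $Y_i^2/u_i\ge2xY_i-x^2u_i$ gives
\[
\Phi_i\ge\gamma\big((1+2x)Y_i-x^2u_i\big),
\]
and this also holds when $u_i=0$. For the original family the same expression equals $\Phi$. With $w=\gamma(1+2x)y$, we obtain
\[
\Phi_1\ge\Phi-w+\gamma x^2,\qquad\Phi_0\ge\Phi+wr/(1-r).
\]
Both $w$ and $\gamma x^2$ lie in $[0,3\gamma\beta x]\subseteq[0,1]$. We use the induction hypothesis, the bound $e^z\le1+z+z^2$ for $z\le1$, and $r/(1-r)\le2$:
\begin{align*}
Fe^{\Phi}&\le re^{w-\gamma x^2}+(1-r)e^{-wr/(1-r)}\\
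&\le1-r\gamma x^2+r(w-\gamma x^2)^2+2rw^2\\
&\le1-r\gamma x^2+27r\gamma^2\beta^2x^2=1.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:size}
Assume (\ref{eq:regime}), and let $h$ be a fixed integer dividing $K$ and $P$. Let $\bT$ consist of $P$ subsets of $[1:K/h]$. If a uniformly random $(P/h)$-subset of $[1:K/h]$ $h$-represents $\bT$ with probability at least $e^{-\eps P}$, then
\[
\|\bT\|\ge(1-o(1))P\ell/\lambda.
\]
\end{lemma}

\begin{proof}
We may assume $\|\bT\|\le P\ell/\lambda$. Let $\xi=2\sqrt{h\ell/P}=o(1)$ and $r=(1+\xi)P/K$, so that eventually $r\le2/3$. Let $\mathcal U$ contain each element of $[1:K/h]$ independently with probability $r$. By the Chernoff bound,
\[
\Pr[\,|\mathcal U|<P/h]\le e^{-\xi^2P/(4h)}=\eps.
\]
Conditioned on $|\mathcal U|\ge P/h$, a random $(P/h)$-subset of $\mathcal U$ is uniformly distributed. Hence $\mathcal U$ $h$-represents $\bT$ with probability at least $(1-\eps)e^{-\eps P}\ge e^{-2\eps P}$.

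Let $s=(1+1/\ell)\|\bT\|/P$. By Markov's inequality, at least $P/(\ell+1)$ lists have size at most $s$. Also $rs=O(\ell)$, because $P/K\le\lambda$. Applying Lemma \ref{lem:sdr} to these lists gives
\[
\frac{P}{\ell+1}\cdot\frac{(1-r)^s}{432h^2(1+rs)^2}\le2\eps P,
\qquad\text{so}\qquad s\ln\frac1{1-r}\ge\ell-O(\ln\ell).
\]
The derivative of $-\ln(1-z)$ is at most $3$ on $[0,2/3]$, so $\ln\frac1{1-r}\le(1+3\xi)\lambda$. Thus $s\ge(1-o(1))\ell/\lambda$, as required.
\end{proof}

Apply Lemma \ref{lem:family} with uniform $\Theta$, and then Lemma \ref{lem:size} with $h=1$. We obtain $MP/C_\eps\ge(1-o(1))P\ell/\lambda$, which is the converse.

\medskip
\noindent{\it Remark: Smaller leakage than (\ref{eq:regime}) allows can improve on $M/K$ only by a constant factor. Let $P\le K/2$ and let $\Theta$ be uniform. Each list in Lemma \ref{lem:family} is disjoint from $\Theta$ with probability at most $\eps P$. If $\eps=0$, each list has more than $K/2$ elements, so $C_0<2M/K$. In general, a list of size $s\le K/4$ is disjoint from $\Theta$ with probability $\prod_{i=0}^{s-1}(1-\frac{P}{K-i})\ge e^{-4sP/K}$. So if $\eps\to0$ and $\ell=\Omega(P)$, each list has size $\Omega(K)$, and $C_\eps=O(M/K)$.}

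\subsection{Achievability: $C_\eps\ge(1-o(1))M\lambda/\ell$}\label{sec:ach}
Fix $\sigma\in(0,1/20]$. Every estimate below is asserted for all sufficiently late members of the sequence (\ref{eq:regime}). We let $\sigma\to0$ at the end.

\subsubsection{Storage design}
By Friedman's theorem \cite{Friedman}, for every even $\Delta\ge4$ and all large $K$, there is a $\Delta$-regular graph on $[1:K]$ whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{\Delta-1}+1$. Choose $\Delta=\Delta(\sigma)$ so that this is at most $\sigma\Delta$. Use one server for each walk with $M$ vertices, and let it store the messages on that walk. This takes $N_0=K\Delta^{M-1}$ servers. Any further servers send nothing.

Each of these servers has the same number of \emph{ports}, and each port will send one block of $L$ symbols. Let the total number $\nu$ of ports be the least multiple of $N_0$ that is at least $(1+10\sigma)P\ell/(M\lambda)$. Put $t=\lfloor\nu/P\rfloor$ and $d=\nu/K$. Since $N_0=O(K)$, $P/\lambda\ge K/2$ and $\lambda\le\ln2$,
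\begin{equation}\label{eq:par}
\nu=(1+10\sigma+o(1))\frac{P\ell}{M\lambda},\qquad tM\lambda=(1+10\sigma+o(1))\ell,\qquad d\ge\frac{\ell}{2M}.
\end{equation}

A port \emph{touches} $\mathcal B\subseteq[1:K]$ if the walk of its server meets $\mathcal B$, and otherwise it \emph{avoids} $\mathcal B$. Let $|\mathcal B|=b$. Exactly $bd$ ports have a walk that starts in $\mathcal B$, and the fraction of ports touching $\mathcal B$ is at most $Mb/K$. The fraction avoiding $\mathcal B$ is at most
\[
f(b)=\big(1-(1-\sigma)b/K\big)^M.
\]
This is the standard hitting property of expander walks, which goes back to \cite{AKS}. To check it, write the normalized adjacency matrix as $\mathbf G=(1-\sigma)\mathbf J+\sigma\mathbf E$, where $\mathbf J$ projects onto constant vectors and $\|\mathbf E\|\le1$. Let $\Pi$ project onto the coordinates outside $\mathcal B$. Then $\|\Pi\mathbf G\Pi\|\le(1-\sigma)(1-b/K)+\sigma=1-(1-\sigma)b/K$. The fraction of avoiding walks is $\mathbf v^{\top}(\Pi\mathbf G\Pi)^{M-1}\mathbf v$ with $\mathbf v=\Pi\mathbf 1/\sqrt K$, and $\|\mathbf v\|^2=1-b/K$. The bound follows.

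The derivative of $-\ln(1-z)$ is at most $2$ on $[0,1/2]$. So $b\ge(1-\sigma)P$ implies $-\ln f(b)\ge M(\lambda-4\sigma P/K)\ge(1-4\sigma)M\lambda$. Since $(1+10\sigma)(1-4\sigma)\ge1+4\sigma$, we get from (\ref{eq:par}) that
\begin{equation}\label{eq:miss}
f(b)^{t-1}\le\eps^{1+2\sigma}\qquad\text{whenever }b\ge(1-\sigma)P.
\end{equation}

\subsubsection{Delivery scheme}
Divide $\nu$ positions into $P$ fixed groups, each of size $t$ or $t+1$. An \emph{arrangement} $\omega$ places one port at each position. It is \emph{good} for a demand $\theta$ if one can select a port in each group and match the selected ports bijectively to $\theta$, so that each port touches its message. Let $F_\theta$ be the fraction of arrangements that are good for $\theta$. We prove below that
\begin{equation}\label{eq:good}
F_\theta\ge e^{-\eps P}\qquad\text{for every demand }\theta.
\end{equation}

The common randomness contains, for each $\theta$, a uniformly random good arrangement. It also contains keys $z_1,\dots,z_\nu\in\mathbb F_p^L$, one for each position. The keys are independent of the arrangements, and uniform subject to summing to zero within each group.

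On demand $\theta$, the servers use the arrangement for $\theta$, and choose the selection and matching by a fixed rule. Each port sends its group number and the key of its position. A selected port adds its matched message to the key. The user sums the blocks within each group and obtains the $P$ desired messages. The download is $\nu(L+\lceil\log_pP\rceil)$, so the rate tends to $P/\nu$ as $L\to\infty$.

Given the demand and the arrangement, the $\nu$ blocks are independent and uniform, because different groups carry different messages. Let $Q$ be the distribution of answers whose group numbers come from an unconditioned uniform arrangement, and whose blocks are independent and uniform. Then
\[
\Pr[A=\mathbf a\mid\Theta=\theta]\le Q(\mathbf a)/F_\theta\le e^{\eps P}Q(\mathbf a)\qquad\text{for all }\mathbf a,\theta.
\]
For any distribution of $\Theta$, the mutual information $I(\Theta;A)$ is at most the average relative entropy of these conditional distributions with respect to $Q$. So (\ref{eq:leak}) holds, and
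\[
C_\eps\ge\frac P\nu=\frac{M\lambda}{(1+10\sigma+o(1))\ell}\qquad\text{if }N\ge K\Delta^{M-1}.
\]
Under either hypothesis of Theorem \ref{thm:main}, the condition on $N$ eventually holds for every fixed $\sigma$. It remains only to prove (\ref{eq:good}).

\subsubsection{Counting good arrangements}
Fix $\theta$ and let $\omega$ be a uniform arrangement. Join a group to $k\in\theta$ if the group contains a port touching $k$. The \emph{deficiency} $\df(\omega)$ is $P$ minus the size of a maximum matching in this bipartite graph. Thus $\omega$ is good exactly when $\df(\omega)=0$.

When $\eps$ tends to zero slowly, good arrangements can be rare. We therefore show first that the deficiency is usually small, and then compare arrangements of small deficiency with good ones.

\begin{lemma}\label{lem:def}
Let $\mu=P\eps^{1+\sigma}$. Then $\mathbb E[\df(\omega)]\le4\mu$.
\end{lemma}

\begin{proof}
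We use the following property of sampling without replacement. Let $\mathcal Y_1\subseteq\mathcal Y_2$ be sets containing fractions $f_1,f_2$ of the ports. The probability that $m_1$ given positions hold ports of $\mathcal Y_1$, and $m_2$ other given positions hold ports of $\mathcal Y_2$, is at most $f_1^{m_1}f_2^{m_2}$. This follows by revealing the positions one at a time, starting with the first $m_1$.

By (\ref{eq:miss}), the expected number of isolated groups is at most $Pf(P)^t=o(\mu)$. Call a set $\mathcal J$ of non-isolated groups \emph{deficient} if it has fewer than $|\mathcal J|$ neighbors. Let $a^*$ be the largest size of a deficient set, or $0$ if there is none. By the defect form of Hall's theorem, $\df(\omega)$ is at most $a^*$ plus the number of isolated groups.

Suppose that $\mathcal J$ is deficient and has size $a$. Then $a\ge2$, and there is a set $\mathcal B\subseteq\theta$ of size $b=P-a+1$ that every port in $\mathcal J$ avoids. Moreover, each group of $\mathcal J$ contains a port touching $\theta\setminus\mathcal B$. We take a union bound over the $\binom Pa\binom Pb$ pairs $(\mathcal J,\mathcal B)$, in three ranges.

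\begin{enumerate}
\item $2\le a\le\sigma P$. There are at most $(eP/a)^{2a}$ pairs. In each group of $\mathcal J$, choose the position of a port touching $\theta\setminus\mathcal B$, in at most $t+1$ ways. Let $\mathcal Y_2$ be the ports avoiding $\mathcal B$, and let $\mathcal Y_1$ be those among them that touch $\theta\setminus\mathcal B$. By (\ref{eq:miss}), a deficient set of size $a$ exists with probability at most
\[
\left[\Big(\frac{eP}{a}\Big)^2(t+1)\frac{Ma}{K}\,\eps^{1+2\sigma}\right]^a\le\Big(\frac\mu a\Big)^a.
\]
The last step uses $e^2(t+1)MP/K=O(\ell)=o(\eps^{-\sigma})$.

\item $a>\sigma P$ and $b>\sigma P$. There are at most $4^P$ pairs in all. Since $tMP/K\ge\ell/2$, each has probability at most
\[
f(b)^{at}\le e^{-(1-\sigma)Mabt/K}\le e^{-\sigma^2P\ell/4}.
\]
As $\ell$ and $P$ tend to infinity, the total is at most $\eps^2$.

\item $1\le b\le\sigma P$. At least $bd$ ports touch $\mathcal B$. They must all lie in the $b-1$ groups outside $\mathcal J$, which hold at most a fraction $2b/P$ of the positions. This has probability at most $(2b/P)^{bd}$. Since $P/b\ge20$, the number of pairs for a given $b$ is at most $(eP/b)^{2b}\le(P/(2b))^{4b}$. The function $(2b/P)^b$ is decreasing in this range, so the total is at most
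\[
P(2/P)^{d-4}=e^{-\Omega(\ell\ln P)}\le\eps^2.
\]
\end{enumerate}
For $a>2\mu$ we have $a(\mu/a)^a\le\mu2^{1-a}$. Hence
\[
\mathbb E[a^*]\le2\mu+\sum_{a\ge2}\mu2^{1-a}+2P\eps^2=3\mu+o(\mu).
\]
Adding the isolated groups proves the lemma.
\end{proof}

\begin{lemma}\label{lem:switch}
For every real $m$ with $0<m\le P$,
\[
\Pr[\df(\omega)\le m]\le F_\theta\,(2eP/m)^{2m}.
\]
\end{lemma}

\begin{proof}
Call a set of ports \emph{independent} if its members can be matched to distinct messages of $\theta$ that they touch. These sets form a matroid \cite{Edmonds_Fulkerson}. It has rank $P$, since for each $k\in\theta$ we may take a port whose walk starts at $k$. Thus every independent set extends to one of size $P$. The largest independent set with at most one port in each group has size $P-\df(\omega)$.

Let $\df(\omega)=i\ge1$. Fix such a set $\mathcal I$ of size $P-i$, and fix $i$ further ports that extend it to an independent set of size $P$. Exactly $i$ groups contain no port of $\mathcal I$. By the maximality of $\mathcal I$, none of the added ports lies in these groups. Assign the added ports bijectively to these groups, and exchange each of them with any port of its assigned group. The $i$ exchanges are disjoint and do not move $\mathcal I$. In this way $\omega$ produces at least $i!\,t^i$ distinct good arrangements.

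Conversely, fix a good arrangement $\omega'$ and an independent set $\mathcal I'$ with one port in each of its groups. Suppose that $\omega$ has deficiency $i$ and produces $\omega'$. The ports of $\mathcal I'$ that were not moved lie in distinct groups of $\omega$, so there are at most $P-i$ of them. Thus the $2i$ moved ports include at least $i$ members of $\mathcal I'$. The moved ports and their pairing determine $\omega$. So the number of possible $\omega$ is at most
\[
\binom Pi\binom\nu i(2i-1)!!\le\frac{(2P\nu)^i}{i!}.
\]
Double counting, together with $\nu\le2Pt$, gives
\[
\Pr[\df(\omega)=i]\le F_\theta\left(\frac{(2P)^i}{i!}\right)^2.
\]
This also holds for $i=0$. Sum over $i\le m$, and use
\[
\sum_{i\le m}\frac{(2P)^i}{i!}\le\Big(\frac{2P}m\Big)^m\sum_{i\ge0}\frac{m^i}{i!}=\Big(\frac{2eP}m\Big)^m.\qedhere
\]
\end{proof}

Now take $m=P\eps^{1+\sigma/2}$. The deficiency is a nonnegative integer, so Lemma \ref{lem:def} and Markov's inequality give
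\[
\Pr[\df(\omega)>m]\le\min\{4\mu,\,4\mu/m\}\le\min\{4\mu,\,1/2\}.
\]
Since $1-z\ge e^{-2z}$ on $[0,1/2]$, it follows that $\Pr[\df(\omega)\le m]\ge e^{-8\mu}$. By Lemma \ref{lem:switch},
\[
\ln(1/F_\theta)\le8\mu+2m\ln(2eP/m)=O(P\eps^{1+\sigma/2}\ell)=o(\eps P),
\]
uniformly in $\theta$. This proves (\ref{eq:good}) and completes the proof of Theorem \ref{thm:main}.

\section{Proof of Theorem \ref{thm:few} and Corollary \ref{cor:tv}}\label{sec:few}
\subsection{$N=K/M$: $C_\eps=(1+o(1))\lambda/\ell$}
For achievability, partition the messages among the servers. Let each server simulate $M$ of the $K$ servers in the scheme of Section \ref{sec:ach} for one message per server. The rate is $(1-o(1))\lambda/\ell$.

For the converse, note that $NM=K$, so the sets $\mathcal S_n$ must partition $[1:K]$. Up to relabeling the messages there is only one such design, and we fix it. Let $\Theta$ be the union of the sets $\mathcal S_n$ over a uniformly random set of $P/M$ servers. Take the family $\bT$ from Lemma \ref{lem:family} for this design and this distribution.

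Since $\bT$ respects the storage, each $T_j$ is a union of sets $\mathcal S_n$. Let $T'_j=\{n:\mathcal S_n\subseteq T_j\}$. Then
\[
\|\bT'\|=\|\bT\|/M\le P/C_\eps.
\]
Whenever $\Theta$ fits $\bT$, the chosen servers $M$-represent $\bT'$. Lemma \ref{lem:size} with $h=M$ gives $P/C_\eps\ge(1-o(1))P\ell/\lambda$, as required.

\subsection{Total variation distance}
Under the hypothesis of Corollary \ref{cor:tv}, for any distribution of $\Theta$, the joint distribution of $(\Theta,A)$ is within distance $\delta$ of the product of its marginals. The last step of Lemma \ref{lem:family} then gives $\varphi\ge1-\delta$. Both converse proofs therefore apply with $\eps=-\ln(1-\delta)/P$.

For achievability, run the schemes with $\eps=\delta/(2P)$. The distribution of the answers under demand $\theta$ is within distance $1-F_\theta\le\delta/2$ of $Q$, so any two such distributions are within distance $\delta$. Both choices of $\eps$ satisfy (\ref{eq:regime}) and give $\ell=(1+o(1))\ln(P/\delta)$.

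\section{Proof of Theorem \ref{thm:ord}}\label{sec:ord}
Say that a tuple $(\kappa_1,\dots,\kappa_P)$ fits $\bT$ if $\kappa_j\in T_j$ for all $j$. Lemmas \ref{lem:lists} and \ref{lem:family} then hold for the ordered problem. In the proof of Lemma \ref{lem:lists}, take $X_j=W_{\kappa_j}$ without sorting, and let $Y_{jk}$ consist of the first $j-1$ demanded messages with index different from $k$. Nothing else changes.

Take $\Theta$ uniform, let $\bT$ be the family from Lemma \ref{lem:family}, and write $\|\bT\|=(1-\xi)PK$. Since $\sum_j(K-|T_j|)=\xi PK$, at least $\xi P/2$ lists have size at most $(1-\xi/2)K$. Choose $\lceil\xi P/4\rceil$ of them, and reveal the corresponding entries $\kappa_j$ one at a time. Before each step, fewer than $\xi K/4$ indices have been revealed. So the conditional probability that $\kappa_j\in T_j$ is at most
\[
\frac{1-\xi/2}{1-\xi/4}\le1-\xi/4.
\]
It follows that $e^{-\eps P}\le e^{-\xi^2P/16}$, that is, $\xi\le4\sqrt\eps$. Hence $MP/C_\eps^{\rm ord}\ge\|\bT\|\ge(1-4\sqrt\eps)PK$, which proves the theorem.

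\section{Discussion}
Within the range (\ref{eq:regime}) and with enough servers, we have found the asymptotic cost of hiding which messages make up a batch. This protects membership in the batch. It does not fully hide the origin of each delivered value: in our scheme, the user can trace each value to a list of about $\ell/\lambda$ indices. Lemma \ref{lem:lists} shows that this is unavoidable. In any scheme of rate $R$ with long messages, the user can compute such lists, correct with high probability and of average size at most about $M/R$.

Several of our ingredients have precedents. The zero-sum keys are Chaum's \cite{Chaum}, as used in \cite{Sun_PID,Sun_Anon}. The gain from batching in private information retrieval was studied by Banawan and Ulukus \cite{Banawan_Ulukus}. Lemma \ref{lem:lists} combines Sun's argument on the servers that hold a message with information-spectrum estimates \cite{Han}. List families that every demand fits are combinatorial batch codes with as many buckets as requests \cite{PSW}. Families that most demands fit arise in probabilistic batch codes and cuckoo hashing \cite{ACLS,Yeo}, where the constructions use spare buckets. Here Lemma \ref{lem:lists} yields exactly $P$ lists, whatever the scheme.

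For graphs with independent random edges, the logarithmic degree needed for a perfect matching is due to Erd\H{o}s and R\'enyi \cite{Erdos_Renyi}. Lemma \ref{lem:def} adapts their union bound, and Lemma \ref{lem:switch} is a switching argument of a standard kind. The converse has to cover arbitrary list families, which is the purpose of Lemma \ref{lem:sdr}. That lemma resembles Janson's inequality \cite{Janson}, but it has no term for pairwise dependence.

Some cases remain open. For $M\ge2$ and $N$ proportional to $K$, our bounds leave a factor of at most $M$, and we do not know how the capacity moves between the values in Theorems \ref{thm:main} and \ref{thm:few}. We have also not determined the capacity for growing $M$, for $P>K/2$, or for a constant $\eps$.

\end{document}
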